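\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\gN}{\mathcal N}
\newcommand{\gJ}{\mathcal J}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Optimal Convex Loss Correction for Noisy Labels\\ in High Dimension: the Power of Auxiliary Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well smooth convex losses can learn from noisy labels in high dimension. The data form two Gaussian classes in $\R^p$ with unknown means and unknown common covariance, the sample size is proportional to $p$, and the noisy label has correlation $\tau$ with the true one. We allow the linear model to have $m$ outputs, of which only one is used for prediction. For balanced classes, the best convex loss needs $\Theta(p\,\tau^{-e_m})$ samples, where $e_m=2,\frac32,\frac{18}{13},\dots$ decreases to $\frac43$. For imbalanced classes the exponents are $2,\frac43,\frac87,\dots$ and decrease to $1$. Thus every classical convex correction pays the familiar factor $\tau^{-2}$, and each additional output lowers the exponent. When $m$ is unrestricted, we obtain the exact sample complexity at every noise level. We also prove that polynomial estimators of degree $p^c$, a standard proxy for efficient algorithms, cannot save more than $p$ samples over it.
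\end{abstract}

\section{Introduction}

The usual remedy for label noise is to correct the loss. If labels are flipped with probabilities $\varepsilon_\pm$, the unbiased correction of \cite{nat} restores consistency, and its sample size guarantee grows by a factor $(1-\varepsilon_+-\varepsilon_-)^{-2}$. El Firdoussi and Seddik \cite{src} showed that this correction is not the best one when the dimension is comparable to the sample size. They optimized a family of corrected squared losses for a Gaussian mixture and left general losses open. Their work raises two questions. What is the best possible loss correction? And can an efficient method of another kind do much better?

We answer both questions for Gaussian classes with unknown covariance, the first for convex losses and the second in the low-degree model of computation. The answer depends on a parameter that plays no role with clean labels: the \emph{number of outputs} passed to the loss. With one output, no convex loss improves on least squares by more than a constant factor. With auxiliary outputs, which are discarded after training, a single convex program gains a power of the label correlation. We find that power for every number of outputs, and we find the exact limit as this number grows.

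Section \ref{s:rel} discusses earlier work. Section \ref{s:set} introduces the model, Section \ref{s:main} states the results, and Section \ref{s:con} lists open questions. The proofs are in the Appendix.

\section{Related work}\label{s:rel}

\textit{Loss design:} Unbiased losses were introduced in \cite{nat}, and worst-case failures of convex potentials were shown in \cite{ls}. Optimal convex losses with one output are known for high-dimensional regression \cite{bean} and classification \cite{mai,tah}. Barriers for convex penalties appear in \cite{cm}. The number of outputs needed for \emph{consistency} is studied in \cite{ra}. Here one output is already consistent, and the further outputs reduce the sample size.
\textit{Exact asymptotics:} We use the leave-one-out method of \cite{ek}. Fixed-point equations for convex losses with several outputs were derived for Gaussian mixtures in \cite{lou}. We prove the version that we need.
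\textit{Retraining:} Retraining on predicted labels can improve accuracy \cite{das}. The optimal way to combine predictions and noisy labels within approximate message passing (AMP) was found in \cite{jav} for identity covariance. Our construction encodes a retraining scheme of this kind, with the divergence-free correction of \cite{oamp}.
\textit{Computational limits:} Without labels and with unknown covariance, there is evidence that efficient clustering needs about $p^2$ samples \cite{ddw}. Low-degree bounds for estimation originate in \cite{sw}. For the spiked Wigner model they match AMP at constant degree \cite{mw} and at growing degree \cite{li,fjsw}. Those proofs concern additive Gaussian noise. In our model the noise covariance depends on the signal, and we use a different argument.

The closest works are \cite{src}, \cite{mai} and \cite{jav}. Each optimizes a method with a single output, and none shows a dependence on the number of outputs or a limit for all convex losses with several outputs.

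\section{Problem setting and Background}\label{s:set}
\subsection{Binary classification with noisy labels}

We observe $n$ independent copies of $(x,\tilde y)$, where
\[
x=\mu_0+y\mu+\Sigma^{1/2}z,\qquad z\sim\gN(0,I_p),\qquad \mathbb P(y=-1)=\pi_1,\quad \mathbb P(y=1)=\pi_2 .
\]
The label $\tilde y$ is obtained by flipping $y=\pm1$ with probability $\varepsilon_\pm$, independently of $z$, with $\varepsilon_++\varepsilon_-<1$. The parameters $\mu_0$, $\mu$ and $\Sigma\succ0$ are unknown.

\begin{assumption}[Growth rates]
As $p\to\infty$, $n/p\to\alpha\in(0,\infty)$. The numbers $\pi_1\in(0,1)$, $\varepsilon_\pm$ and $\mathrm{SNR}=4\pi_1\pi_2\,\mu^\top\Sigma^{-1}\mu>0$ are fixed and known.
\end{assumption}

Put $\eta=1/\alpha$. We write w.h.p.\ for ``with probability tending to one''. Let $s$ and $t$ be $y$ and $\tilde y$ standardized to mean $0$ and variance $1$. The \emph{label correlation} is $\tau=\E[st]\in(0,1]$, and $\E[s\mid t]=\tau t$. For balanced classes and $\varepsilon_\pm=\varepsilon$, we have $\tau=1-2\varepsilon$.

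Let $a^2=\mathrm{SNR}/(1+\mathrm{SNR})$ and $\sigma^2=1-a^2$. In \emph{whitened coordinates}, where $x$ has mean $0$ and covariance $I_p$, the model reads
\begin{equation}\label{white}
x=Av+z^\perp,\qquad A=as+\sigma G_0 .
\end{equation}
Here $v$ is a unit vector, $G_0\sim\gN(0,1)$, and $z^\perp$ is standard Gaussian on $v^\perp$. Let $P=I-vv^\top$. The \emph{alignment} of a linear score with whitened slope $w$ is $\theta=\langle v,w\rangle^2/|Pw|^2$. On a test point, such a score is an affine function of $\sqrt\lambda\,s+\gN(0,1)$, where
\[
\lambda=\frac{a^2\theta}{1+\sigma^2\theta}.
\]
The alignment therefore determines the test error at the best threshold. For balanced classes this error is $\mathbb P(\gN(0,1)>\sqrt\lambda)$. It goes from chance to the Bayes error as $\theta$ goes from $0$ to $\infty$.

\paragraph{Convex loss correction}
A loss $\ell(u,t)$ with $u\in\R^m$ is \emph{admissible} if it is strongly convex and $C^3$ in $u$, with bounded second and third derivatives. It may depend on the fixed parameters, but not on $p$. With $\bar x=(1,x)$, we train
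\begin{equation}\label{erm}
W=\operatorname*{arg\,min}_{W\in\R^{(p+1)\times m}}\ \frac1n\sum_{i=1}^n\ell(W^\top\bar x_i,t_i)
\end{equation}
and predict with the last output. Any other linear readout reduces to this one by a change of outputs. The method is affine equivariant, so we can analyze it in the coordinates \eqref{white}.

\begin{definition}[Sample complexity]
A loss \emph{reaches} $\theta_\star\in(0,\infty)$ if, for some $c>0$, the slope $w$ of its last output satisfies $\langle v,w\rangle^2\ge\theta_\star|Pw|^2+c$ w.h.p. Let $\alpha_m(\theta_\star)$ be the infimum of the $\alpha>1$ at which some admissible loss with $m$ outputs reaches $\theta_\star$. Let $\alpha_\infty=\inf_m\alpha_m$.
\end{definition}

The constant $c$ excludes scores that collapse to zero.

\subsection{A scalar channel}
Let $G\sim\gN(0,1)$ be independent of $(s,t,G_0)$. For $\theta\ge0$ define
\[
\omega=\sqrt\theta A+G,\qquad \Xi=A-\sqrt\theta\,G,\qquad r_\theta(\omega,t)=\E[\Xi\mid\omega,t],\qquad \Psi(\theta)=\E r_\theta^2 .
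\]
Since $\Xi$ and $\omega$ are uncorrelated, $\Psi$ measures what the label and the non-Gaussian shape of $A$ add to a linear score. Lemma \ref{scalar} gives
\begin{equation}\label{rform}
r_\theta=a(1+\lambda)\Big(\E[s\mid\omega,t]-\frac{a\sqrt\theta}{1+\theta}\,\omega\Big).
\end{equation}
This is a logistic function plus a linear one, so $\Psi$ is an explicit one-dimensional integral.

\section{Main Results}\label{s:main}
\subsection{The exact limit of convex loss correction}

\begin{theorem}[Optimal convex correction]\label{exact}
At every noise level and for every $\theta_\star>0$,
\[
\boxed{\ \alpha_\infty(\theta_\star)=\max_{0\le\theta\le\theta_\star}F(\theta),\qquad F(\theta)=\frac{\theta}{\Psi(\theta)}+\frac1{1+\theta}.\ }
\]
\end{theorem}

The losses that attain this limit are explicit. Starting from $\theta_0=0$, set
\begin{equation}\label{rec}
\kappa_k=\Psi(\theta_{k-1}),\qquad S_k=\frac1{\alpha-1}\Big(\kappa_k-\frac{\kappa_k^2}{1+\theta_{k-1}}\Big),\qquad \theta_k=\frac{\kappa_k^2}{S_k}.
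\end{equation}
Let $\varphi_\theta(\omega,t)=r_\theta(\omega,t)+\frac{\sqrt\theta\,\Psi(\theta)}{1+\theta}\omega$, and define pseudo-labels $g_k(u_1,\dots,u_{k-1},t)$ by
\[
g_1=a\tau t,\qquad g_{k+1}=\varphi_{\theta_k}\Big(\frac{u_k-\eta g_k}{(1-\eta)\sqrt{S_k}},\,t\Big).
\]
With $\chi_L(u)=L\tanh(u/L)$, the loss is
\begin{equation}\label{loss}
\ell(u,t)=\sum_{k=1}^m\varrho^k\Big(\frac{u_k^2}2-\chi_L(u_k)\,\chi_{L/2}(g_k)\Big).
\end{equation}

\begin{proposition}[Performance of the loss]\label{ach}
Let $\alpha>1$ and $\theta_\star<\theta_m$. For $L$ large enough and then $\varrho>0$ small enough, both independent of $p$, the loss \eqref{loss} is admissible and reaches $\theta_\star$.
\end{proposition}

Each output is fitted to labels that the earlier outputs have refined. The curvature of the earlier terms absorbs the non-convexity of this coupling.

\begin{remark}[Clean labels]
For $\tau=1$ we have $\Psi=a^2(1+\lambda)$, so $F(\theta)=1+\theta/\mathrm{SNR}$. Least squares already attains this value, since $\theta_1=(\alpha-1)\mathrm{SNR}$. Auxiliary outputs thus help only when the labels are noisy.
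\end{remark}

\subsection{Every output lowers the exponent}

Put $d=3$ if $\pi_1=\pi_2$, and $d=2$ otherwise.

\begin{theorem}[Sample complexity with $m$ outputs]\label{hier}
Fix $m$, $\pi_1$, $\mathrm{SNR}$ and $\theta_\star$. As $\tau\to0$,
\[
\boxed{\ \alpha_m(\theta_\star)\asymp\tau^{-e_m},\qquad e_m=\frac{2(d-1)d^{m-1}}{d^m-1}.\ }
\]
Moreover,
\[
\alpha_\infty(\theta_\star)\sim\frac{(2/9)^{1/3}}{a^4\,\tau^{4/3}}\quad(\pi_1=\pi_2),\qquad
\alpha_\infty(\theta_\star)\sim\frac{\sqrt{\pi_1\pi_2/2}}{|\pi_1-\pi_2|\,a^4\,\tau}\quad(\pi_1\ne\pi_2).
\]
The lower bound of order $\tau^{-e_m}$ also holds if the features are given whitened and a fixed penalty $\frac\gamma2\|W\|_F^2$, $\gamma>0$, is added to \eqref{erm}. In that case convexity may replace strong convexity, and the intercept may be omitted. The constant does not depend on the loss or on $\gamma$.
\end{theorem}

\begin{center}
\begin{tabular}{lccccc}
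\toprule
Number of outputs $m$ & $1$&$2$&$3$&$4$&$\infty$\\\midrule
Exponent, balanced classes & $2$&$3/2$&$18/13$&$27/20$&$4/3$\\
Exponent, imbalanced classes & $2$&$4/3$&$8/7$&$16/15$&$1$\\\bottomrule
\end{tabular}
\end{center}

The penalized case with $m=1$ includes the Labels-Perturbed Classifier of \cite{src}, for all its parameters, and the corrected logistic loss. Note also that the leading term of $\alpha_\infty$ does not involve $\theta_\star$. Under heavy noise, the best attainable accuracy jumps from nearly chance to nearly the Bayes accuracy at a single sample size.

\subsection{Optimality beyond convex methods}

\begin{theorem}[Low-degree optimality]\label{ld}
Let $\alpha<\alpha_\infty(\theta_\star)-1$, and let the features follow \eqref{white} with $v$ uniform on the sphere. There are $c>0$ and $\theta'<\theta_\star$ such that the following holds w.h.p.\ over the labels. Every $\R^p$-valued polynomial $f$ of degree at most $p^c$ in $x_1,\dots,x_n$, with coefficients depending arbitrarily on the labels, satisfies
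\[
\E\big[\langle v,f\rangle^2\mid t_1,\dots,t_n\big]\le\theta'\,\E\big[|Pf|^2\mid t_1,\dots,t_n\big].
\]
\end{theorem}

In particular, if $|f|^2$ divided by its conditional mean tends to $1$ in probability, then $f$ cannot have alignment at least $\theta_\star$ w.h.p. Such estimators save at most $p+o(p)$ samples over the loss \eqref{loss}, even though they are given the mean and covariance of the features. This is a vanishing fraction of the sample as $\tau\to0$.

\begin{remark}[The barrier is computational]
Exhaustive search needs only a bounded $\alpha$, whatever $\tau$ is. Choose the affine score whose empirical law is closest to that of $A$ in Kolmogorov distance. By the VC inequality for halfspaces, its true law is w.h.p.\ within $C\alpha^{-1/2}$ of that of $A$. Any limit of such scores as $\alpha\to\infty$ has the variance and the nonzero $(d+1)$-th cumulant of $A$, so its slope is $\pm v$.
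\end{remark}

\section{Conclusion \& future directions}\label{s:con}

The factor $\tau^{-2}$ is the cost of convex training with a single output. Auxiliary outputs reduce it through an explicit sequence of exponents, down to the low-degree limit.

Our statements take $p\to\infty$ before $\tau\to0$, and Theorem \ref{ld} is evidence of hardness rather than a bound on all polynomial-time algorithms. The loss \eqref{loss} is poorly conditioned, and we have not tested it on real data. It would be useful to find the best conditioning compatible with each exponent, and to treat more than two classes.

\appendix
\section*{Appendix}
Section \ref{a:lem} proves two general lemmas. Section \ref{a:ach} analyzes the loss \eqref{loss}. Section \ref{a:cvx} bounds all convex losses and proves Theorems \ref{exact} and \ref{hier}. Section \ref{a:ld} proves Theorem \ref{ld}.

\section{Useful lemmas}\label{a:lem}

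\begin{lemma}[Scalar channel]\label{scalar}
Let $R=A-G_0/\sigma$.
\begin{enumerate}
\item[(i)] We have $r_\theta=\E[R\mid\omega,t]$, and \eqref{rform} holds. The function $\Psi$ is continuous and nondecreasing, with $\Psi(0)=a^2\tau^2$ and $\Psi(\theta)<1+\theta$.
\item[(ii)] We have $\E\varphi_\theta=\E\partial_\omega\varphi_\theta=0$, $\E[A\varphi_\theta]=\Psi$, and $\E\varphi_\theta^2-\Psi^2=\Psi-\Psi^2/(1+\theta)$.
\item[(iii)] Let $c_2=a^6(\E s^3)^2/2$ and $c_3=2a^8/3$. Uniformly in $\varepsilon_\pm$, we have $\Psi(\theta)=(1+o(1))(a^2\tau^2+c_d\theta^d)$ as $\theta\to0$, and $\Psi(\theta)\asymp\tau^2+\min(\theta,1)^d$ for all $\theta\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Stein's identity gives $\E[G_0h(\omega,t)]/\sigma=\sqrt\theta\,\E[Gh(\omega,t)]$. So $R$ and $\Xi$ have the same conditional mean. Formula \eqref{rform} follows from $R=as-a^2G_0/\sigma$ and
\[
\E[G_0\mid s,\omega,t]=\frac{\sigma\sqrt\theta\,(\omega-a\sqrt\theta s)}{1+\sigma^2\theta}.
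\]
It gives continuity and the value $\Psi(0)$. A channel with smaller $\theta$ is obtained by adding noise, which gives monotonicity. Finally $\E\Xi^2=1+\theta$, and $\Xi$ is not a function of $(\omega,t)$.

(ii) Use $\E r_\theta=\E[r_\theta\omega]=0$, $\E[r_\theta\Xi]=\Psi$ and $\E\partial_\omega\varphi_\theta=\E[G\varphi_\theta]$, together with $(1+\theta)A=\Xi+\sqrt\theta\omega$ and $(1+\theta)G=\omega-\sqrt\theta\,\Xi$.

(iii) Given $t$, the density of $\omega$ relative to $\gN(0,1)$ is $L_t(x)=\E[e^{\sqrt\theta Ax-\theta A^2/2}\mid t]$. In terms of Hermite polynomials,
\[
L_t(x)\,r_\theta(x,t)=\sum_{k\ge0}\frac{\theta^{k/2}}{k!}\,\E[RA^k\mid t]\,\mathrm{He}_k(x).
\]
The law of $s$ given $t$ is affine in $\tau t$. Hence $\E[RA^k\mid t]=\E[RA^k]+\beta_k\tau t$, where $\beta_0=a$ and both coefficients are $O(C^k\sqrt{k!})$. Also $\E[RA^k]=\E A^{k+1}-k\E A^{k-1}$. This vanishes for $k<d$. For $k=d$ it equals $a^3\E s^3$ if $d=2$, and $-2a^4$ if $d=3$. Since $\|\mathrm{He}_k\|_4\le3^{k/2}\sqrt{k!}$, in Gaussian $L^4$ we have
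\[
L_tr_\theta=a\tau t+\frac{\theta^{d/2}}{d!}\E[RA^d]\,\mathrm{He}_d+O\big(\sqrt\theta\,(|\tau t|+\theta^{d/2})\big).
\]
Jensen's inequality bounds $1/L_t$ in every $L^q$, so $1/L_t\to1$ in $L^2$, uniformly in the law of $s$ given $t$. Integrating $(L_tr_\theta)^2/L_t$ and averaging over $t$ proves the expansion. The last claim follows from monotonicity and $\Psi\le\E R^2$.
\end{proof}

The next lemma covers vector fields that need not be gradients. Let $\psi(\cdot,t):\R^m\to\R^m$ be $C^2$ with bounded first and second derivatives, and let $\dot\psi$ be its Jacobian. Assume that either $\gamma>0$ and $\dot\psi+\dot\psi^\top\succeq0$, or $\gamma=0$, $\alpha>1$ and $\dot\psi+\dot\psi^\top\succeq cI$. Let $\delta\in[0,1]$, let $\xi_i\sim\gN(0,I_m)$ be independent of everything else, and put $\psi_i(u)=\psi(u,t_i)-\delta\xi_i$. In whitened coordinates, let $W$ solve
\[
\Phi(W):=\sum_i\bar x_i\,\psi_i(W^\top\bar x_i)^\top+n\gamma W=0 .
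\]
Write $b\in\R^m$ for its intercept and $W_1$ for its slope matrix. Put $\kappa=W_1^\top v$, $S=W_1^\top PW_1$ and $u_i=W^\top\bar x_i$.

The limiting system has unknowns $(b,\kappa,S,\Lambda)$. Take $Z\sim\gN(0,S)$ and $\xi\sim\gN(0,I_m)$, independent of each other and of $(A,t)$. Define $u$ and $\hat\psi$ as functions of $(\Omega,t,\xi)$ by
\[
\Omega=b+\kappa A+Z,\qquad u+\Lambda\hat\psi=\Omega,\qquad\hat\psi=\psi(u,t)-\delta\xi .
\]
Set $K=\partial\hat\psi/\partial\Omega=(I+\dot\psi\Lambda)^{-1}\dot\psi$, $N=\E K+\gamma I$ and $Q=\E\hat\psi\hat\psi^\top$. The equations are
\begin{equation}\label{sys}
\E\hat\psi=-\gamma b,\qquad\E[A\hat\psi]=-\gamma\kappa,\qquad\Lambda N=\eta I,\qquad NSN^\top=\eta Q .
\end{equation}

\begin{lemma}[Limiting equations]\label{loo}
There is a random matrix $\Lambda$, symmetric when $\psi$ is a gradient, such that w.h.p.
\[
\|W\|\le C,\qquad \|\Lambda\|\le C,\qquad \Lambda+\Lambda^\top\succeq I/C,\qquad \tfrac1n\textstyle\sum_i|u_i|^4\le C.
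\]
The distance from $(b,\kappa,S,\Lambda)$ to the solutions of \eqref{sys} in the compact set so described tends to $0$ in probability. The constant $C$ depends on $\psi$ only through the assumed bounds and $\psi(0,\cdot)$, and does not depend on $\delta$. Without an intercept, set $b=0$ and omit the first equation.
\end{lemma}

\begin{proof}
The rows $(1)_i$ and $(A_i)_i$ of the design, divided by $\sqrt n$, are asymptotically orthonormal. The other rows are independent Gaussian. So w.h.p.\ the singular values are at most $C\sqrt n$ and, if $\alpha>1$, at least $c\sqrt n$. The failure probability is exponentially small, so the same holds after deleting any one or two samples. Hence $\Phi$ is $cn$-strongly monotone, and it has a unique zero, of norm at most $C$. The same applies to the leave-one-out solutions $W^{(i)}$.

\emph{Leaving one sample out.} View $W$ as a vector and put $X_i=\bar x_i\otimes I_m$. Let $\gJ=\sum_jX_j\dot\psi(u_j,t_j)X_j^\top+n\gamma I$. Let $\gJ_i$ be the Jacobian of the leave-one-out equation at $W^{(i)}$. The inverses of these matrices have norm at most $C/n$ and symmetric part at least $c/n$. Let $\Lambda$ be the sum of the diagonal $m\times m$ blocks of $\gJ^{-1}$, and put
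\[
\Omega_i=X_i^\top W^{(i)},\qquad\Lambda_i=X_i^\top\gJ_i^{-1}X_i .
\]
The equation $\tilde u+\Lambda_i\psi_i(\tilde u)=\Omega_i$ has a unique solution, because $u\mapsto\Lambda_i^{-1}u+\psi_i(u)$ is strongly monotone. Let $\tilde W=W^{(i)}-\gJ_i^{-1}X_i\psi_i(\tilde u)$, so that $X_i^\top\tilde W=\tilde u$.

Below, $\tilde O$ hides powers of $\log n$, and all bounds hold w.h.p.\ uniformly in $i$. The vector $\bar x_i$ is sub-Gaussian and independent of the other samples. Hence $\Omega_i$ and $\psi_i(\tilde u)$ are $\tilde O(1)$, and
\[
\max_{j\ne i}|X_j^\top(\tilde W-W^{(i)})|=\tilde O(n^{-1/2}).
\]
In the Taylor expansion of $\Phi(\tilde W)$ around $W^{(i)}$, the linear term cancels the contribution of sample $i$. What remains is $\sum_{j\ne i}X_j\,\tilde O(1/n)=\tilde O(1)$. Strong monotonicity gives $|W-\tilde W|=\tilde O(1/n)$. Therefore
\[
|u_i-\tilde u|+|W-W^{(i)}|=\tilde O(n^{-1/2}),\qquad\|\gJ-\gJ_i-X_i\dot\psi(u_i,t_i)X_i^\top\|=\tilde O(\sqrt n).
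\]
By the Hanson--Wright inequality, $\Lambda_i$ is within $\tilde O(n^{-1/2})$ of the sum of the diagonal blocks of $\gJ_i^{-1}$. The update of rank $m$ changes that sum by $O(1/n)$. So $\Lambda_i=\Lambda+\tilde O(n^{-1/2})$. Using Woodbury's identity for the second relation, we obtain
\begin{equation}\label{cav}
u_i+\Lambda\psi_i(u_i)=\Omega_i+o(1),\qquad X_i^\top\gJ^{-1}X_i=\Lambda\big(I+\dot\psi(u_i,t_i)\Lambda\big)^{-1}+o(1).
\end{equation}

\emph{Empirical averages.} For a bounded Lipschitz $h$, let $\bar h(W)$ be the mean of $h(A,t,\xi,W^\top\bar x)$ on a fresh sample. Consider the exchangeable variables $h(A_i,t_i,\xi_i,\Omega_i)-\bar h(W^{(i)})$. For $i=1,2$, replace $W^{(i)}$ by the solution that omits both samples. The change in $W^{(i)}$ is $o_{\mathbb P}(1)$ and independent of sample $i$, so the two variables change by $o_{\mathbb P}(1)$. They are then conditionally independent and centered. Hence their average over all $i$ tends to $0$ in $L^2$, and
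\[
\frac1n\sum_ih(A_i,t_i,\xi_i,\Omega_i)-\bar h(W)\to0\quad\text{in probability}.
\]
All moments of $\Omega_i$ are bounded on the event $|W^{(i)}|\le C$. So the convergence extends to continuous $h$ of polynomial growth, uniformly in a parameter $\Lambda$ from a compact set. With \eqref{cav}, this also gives the fourth moment bound.

\emph{The equations.} Up to $o_{\mathbb P}(1)$, the intercept row and the $v$ row of $\Phi(W)=0$ give the first two equations. Summing the diagonal blocks of $\gJ^{-1}\gJ=I$ gives
\[
(p+1)I=\sum_iX_i^\top\gJ^{-1}X_i\,\dot\psi(u_i,t_i)+n\gamma\Lambda,
\]
which is the third equation by \eqref{cav}. Next, $W^\top\Phi(W)=0$ gives $\E[u\hat\psi^\top]=-\gamma(bb^\top+\kappa\kappa^\top+S)$. Substitute $u=\Omega-\Lambda\hat\psi$ and $\E[Z\hat\psi^\top]=S\,\E K^\top$. This yields $SN^\top=\Lambda Q$, and hence the fourth equation. By continuity and compactness, approximate solutions are close to exact ones.
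\end{proof}

\section{Analysis of the optimal loss}\label{a:ach}

\begin{proof}[Proof of Proposition \ref{ach}]
\emph{Iterated least squares.} Let $H$ be the orthogonal projection of $\R^n$ onto the row space of the design. Define fitted vectors by
\[
\bar u^k=Hg_k(\bar u^1,\dots,\bar u^{k-1},t),\qquad k=1,\dots,m,
\]
where functions act entrywise. Their coefficients solve $\Phi(W)=0$, with $\gamma=\delta=0$, for the field whose $k$-th component is $u_k-g_k$.

By \eqref{rform}, the derivatives of $g_k$ of each positive order are bounded. So the Jacobian of this field is bounded and unit lower triangular. Multiply the $k$-th component by $\varrho^k$. After dividing entry $(k,l)$ by $\varrho^{(k+l)/2}$, the new Jacobian is $I+O(\sqrt\varrho)$. The new field is thus strongly monotone for small $\varrho$. This rescaling does not change $W$, and in \eqref{sys} it is absorbed by $\Lambda$. So Lemma \ref{loo} applies, and we may solve \eqref{sys} for the unscaled field.

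We claim that every solution satisfies $u_k=(1-\eta)\Omega_k+\eta g_k$ and $b_k=0$, with $\kappa_k$ and $S_{kk}=S_k$ given by \eqref{rec}. Suppose this holds below $k$. Then $g_k=\varphi_{\theta_{k-1}}(\Omega_{k-1}/\sqrt{S_{k-1}},t)$, whose first argument has the form $\sqrt{\theta_{k-1}}A+G$. For $k=1$ we simply have $g_1=\varphi_0$. Lemma \ref{scalar}(ii) gives $\E\,\partial g_k/\partial\Omega=0$.

Since $\E\,\partial u/\partial\Omega=I-\Lambda N=(1-\eta)I$, row $k$ of $N$ is $1-\eta$ times row $k$ of $I$. By $N\Lambda=\eta I$, row $k$ of $\Lambda$ is $\eta/(1-\eta)$ times row $k$ of $I$. This gives the formula for $u_k$, and $\hat\psi_k=(1-\eta)(\Omega_k-g_k)$. The first two equations of \eqref{sys} give $b_k=0$ and $\kappa_k=\E[Ag_k]=\Psi(\theta_{k-1})$. Stein's identity gives $\E[Z_kg_k]=0$, so the fourth equation reads
\[
S_{kk}=\eta\,(S_{kk}+\E g_k^2-\kappa_k^2).
\]
By Lemma \ref{scalar}(ii), $S_{kk}=S_k$. This proves the claim. The last slope of iterated least squares therefore satisfies
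\begin{equation}\label{margin}
\langle v,w\rangle^2-\theta_\star|Pw|^2\to(\theta_m-\theta_\star)S_m>0 .
\end{equation}

\emph{Convexity.} The loss \eqref{loss} has bounded second and third derivatives. Divide entry $(k,l)$ of its Hessian by $\varrho^{(k+l)/2}$. The result is a diagonal matrix with entries $1-\chi_L''(u_k)\chi_{L/2}(g_k)\ge\frac12$, plus $O_L(\sqrt\varrho)$. So the loss is admissible for small $\varrho$.

\emph{Comparison.} The fitted vectors $u^k$ of \eqref{erm} satisfy
\[
u^k=H\big[\chi_L'(u^k)\,\chi_{L/2}(g_k(u^1,\dots,u^{k-1},t))+O_L(\varrho)\big],
\]
with an entrywise error term. The function $\chi_L'(u)\chi_{L/2}(g)$ is $\frac12$-Lipschitz in $u$ and $1$-Lipschitz in $g$. It differs from $g$ by at most $C(u^2+g^2)/L$. By the fourth moment bound for $\bar u$, w.h.p.
\[
|u^k-\bar u^k|\le\tfrac12|u^k-\bar u^k|+C\sum_{l<k}|u^l-\bar u^l|+\sqrt n\,(C/L+C_L\varrho).
\]
The smallest singular value of the design is at least $c\sqrt n$. So the two coefficient matrices differ by at most $C/L+C_L\varrho$, with new constants. Together with \eqref{margin}, this proves the proposition.
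\end{proof}

\section{Limits of all convex losses}\label{a:cvx}

Take $\psi=\nabla\ell$ and $\delta>0$ in Lemma \ref{loo}. Then $\Lambda$ and $N$ are symmetric, and $K\succeq0$. Stein's identity in $\xi$ gives $\E[\Lambda\hat\psi\xi^\top]=-\delta\,\E(\Lambda^{-1}+\dot\psi)^{-1}$. Hence $Q\succeq c\delta^2I$, and so $S\succeq c'\delta^2I$. We may therefore define the joint alignment of all outputs,
\[
\Theta=\kappa^\top S^{-1}\kappa .
\]
By Cauchy--Schwarz, $\kappa_m^2\le\Theta S_{mm}$. By strong monotonicity, setting $\delta$ back to $0$ moves $W$ by at most $C\delta$ w.h.p. Consequently, \emph{if for every $\delta>0$ the empirical $\Theta$ is at most $\theta_\star$ w.h.p., then $\ell$ does not reach $\theta_\star$.}

\begin{lemma}[Two constraints]\label{two}
Every such solution of \eqref{sys} has the following properties.
\begin{enumerate}
\item[(i)] If $\gamma=0$, then $F(\Theta)\le\alpha$.
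\item[(ii)] There are numbers $0=\Theta_0\le\dots\le\Theta_m=\Theta$ with $\Theta_l\le\Theta_{l-1}+\alpha\sigma^{-4}\Psi(\Theta_{l-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Change outputs by $u\mapsto Mu$ and $\hat\psi\mapsto M^{-\top}\hat\psi$. Choose $M$ so that $S=I$ and $N=\mathrm{diag}(n_1,\dots,n_m)$ with $n_1\ge\dots\ge n_m>0$. The matrix $\gamma I$ becomes some $\Gamma\succeq0$, and
\[
\Theta=|\kappa|^2,\qquad N=\E K+\Gamma,\qquad\E[A\hat\psi]=-\Gamma\kappa,\qquad\E[\hat\psi Z^\top]=\E K,\qquad Q=\alpha N^2 .
\]

(i) Since $F(0)=1$, assume $\Theta>0$. Let $Y=-\kappa^\top N^{-1}\hat\psi$. Then $\E Y^2=\alpha\Theta$, $\E[YA]=0$ and $\E[YZ]=-\kappa$. The two variables
\[
\E[A-\kappa^\top Z\mid\Omega,t,\xi]\qquad\text{and}\qquad\kappa^\top(\Omega-b)
\]
are $r_\Theta$ and $\sqrt\Theta\,\omega$ in the scalar channel. They are orthogonal, with squared norms $\Psi(\Theta)$ and $\Theta(1+\Theta)$. Their inner products with $Y$ are $\Theta$ and $-\Theta$. Bessel's inequality gives $\alpha\Theta\ge\Theta F(\Theta)$.

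(ii) Put $\Theta_l=\kappa_1^2+\dots+\kappa_l^2$. Fix $l$ and write $\kappa=\kappa'+\kappa''$, where $\kappa'$ keeps the first $l-1$ coordinates. Let $\Xi=A-\kappa'^\top Z$ and $Y=\kappa''^\top\hat\psi$. Because $N$ is diagonal,
\begin{equation}\label{orth}
\E[\Xi Y]=-\kappa''^\top\Gamma\kappa''-\kappa''^\top N\kappa'=-\kappa''^\top\Gamma\kappa''.
\end{equation}
We now treat the first $l-1$ outputs as part of the label. Let $\mathcal F$ be generated by $\Omega_1,\dots,\Omega_{l-1}$, $t$ and $\xi$. Then $r=\E[\Xi\mid\mathcal F]$ satisfies $\E r^2=\Psi(\Theta_{l-1})$, and
\[
\Xi-r=(1+\Theta_{l-1})\,(A-\E[A\mid\mathcal F]).
\]
Given $\mathcal F$, the variable $A$ is the sum of a variable with at most two values and an independent Gaussian of variance $\sigma^2/(1+\sigma^2\Theta_{l-1})$. Given also $Z_l,\dots,Z_m$, the variable $Y$ is a function of $A$ with derivative $\kappa''^\top K\kappa''$. This derivative is nonnegative because the loss is convex. So the two-valued part has nonnegative conditional covariance with $Y$. Stein's identity for the Gaussian part gives
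\[
\E[(\Xi-r)Y]\ge\sigma^2\,\kappa''^\top(\E K)\kappa''.
\]
Combining this with \eqref{orth} and $\E Y^2=\alpha\kappa''^\top N^2\kappa''$, we get
\[
\sigma^2\kappa''^\top N\kappa''\le-\E[rY]\le\sqrt{\alpha\Psi(\Theta_{l-1})\;n_l\;\kappa''^\top N\kappa''}.
\]
The last step uses the ordering of the $n_j$. Hence $n_l\kappa_l^2\le\kappa''^\top N\kappa''\le n_l\,\alpha\sigma^{-4}\Psi(\Theta_{l-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
The recursion \eqref{rec} is $\theta_k=T(\theta_{k-1})$, where
\[
T(\theta)=\frac{(\alpha-1)\Psi(\theta)}{1-\Psi(\theta)/(1+\theta)} .
\]
We have $T(\theta)>\theta$ exactly when $\alpha>F(\theta)$. If $\alpha>\max_{[0,\theta_\star]}F$, then $T(\theta)-\theta$ has a positive minimum on $[0,\theta_\star]$. So $\theta_m>\theta_\star$ for some $m$, and Proposition \ref{ach} applies.

Conversely, let $1<\alpha<\max_{[0,\theta_\star]}F$. Then $F>\alpha$ on a closed interval $I_0\subset(0,\theta_\star)$ of positive length. Fix an admissible $\ell$ and $\delta>0$. Consider the losses $z\ell+(1-z)|u|^2/2$ for $z\in[0,1]$. The constants in Lemma \ref{loo} are uniform in $z$. By strong monotonicity, $W$ is w.h.p.\ $C$-Lipschitz in $z$.

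Take a finite grid of values of $z$, including $0$ and $1$. W.h.p., at each grid point the empirical $S$ is bounded below, and the empirical $\Theta$ lies outside $I_0$ by Lemma \ref{two}(i). If the grid is fine enough, consecutive values of $\Theta$ differ by less than the length of $I_0$. At $z=0$ we have $\hat\psi=u-\delta\xi$, so \eqref{sys} gives $\E[Au]=0$ and $\kappa=0$. Thus $\Theta$ starts below $I_0$ and cannot cross it. Hence $\ell$ does not reach $\theta_\star$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hier}]
Put $\bar\alpha=\tau^{-e_m}$, $y_1=\bar\alpha\tau^2$ and $y_{l+1}=\bar\alpha y_l^d$. Then
\[
y_l=\bar\alpha^{-1/(d-1)}\big(\bar\alpha^{d/(d-1)}\tau^2\big)^{d^{l-1}},\qquad\text{so}\qquad y_1\le\dots\le y_m=1 .
\]

For the upper bound, let $\alpha=1+h\bar\alpha$. By Lemma \ref{scalar}(iii), $T(\theta)\ge ch\bar\alpha(\tau^2+\min(\theta,1)^d)$. If $ch\ge1$, induction gives $\theta_l\ge chy_l$. So $\theta_m>\theta_\star$ for a large constant $h$, and Proposition \ref{ach} applies.

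For the lower bound, let $\alpha\le h\bar\alpha$ with $h\le1$. Lemmas \ref{two}(ii) and \ref{scalar}(iii) give
\[
\Theta_l\le\Theta_{l-1}+Ch\,(y_1+\bar\alpha\,\Theta_{l-1}^d).
\]
By induction, $\Theta_l\le C_lhy_l$, where $C_l$ does not depend on the loss, $\gamma$, $\delta$ or $\tau$. For a small constant $h$ we get $\Theta\le\theta_\star/2$, so no loss reaches $\theta_\star$. This argument covers $\gamma>0$ and does not use the intercept equation.

Finally, $F(\theta)$ stays bounded as $\tau\to0$ on any compact subset of $(0,\theta_\star]$. By Lemma \ref{scalar}(iii),
\[
\alpha_\infty(\theta_\star)\sim\max_{\theta>0}\frac{\theta}{a^2\tau^2+c_d\theta^d}.
\]
The maximum is attained at $\theta^d=a^2\tau^2/((d-1)c_d)$. Substituting $c_d$ and $(\E s^3)^2=(\pi_1-\pi_2)^2/(\pi_1\pi_2)$ gives the stated constants.
\end{proof}

\section{The low-degree bound}\label{a:ld}

Under the hypothesis of Theorem \ref{ld}, Theorem \ref{exact} provides $\theta\in(0,\theta_\star)$ with $\alpha\Psi(\theta)<\theta$. Fix this $\theta$. Let $\Psi_t=\E[r_\theta^2\mid t]$, let $p_t$ be the density of $A$ given $t$, and let $\bar R_t(A)=\E[R\mid A,t]$. We condition throughout on labels whose frequencies are within $n^{-1/4}$ of their means. Then $\frac1n\sum_i\Psi_{t_i}\to\Psi(\theta)$.

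\subsection{Expanding the score}

\begin{lemma}\label{dual}
For each $t$ and $\delta>0$, there are finite linear combinations $q_0,\dots,q_J$ of Gaussian densities of variance $\sigma^2/4$ such that, in $L^2(p_t)$,
\[
\sum_kk!\,\theta^k\|q_k/p_t\|^2\le\Psi_t+\delta,\qquad\Big\|\bar R_t-\sum_k(-1)^kq_k^{(k)}/p_t\Big\|\le\delta .
\]
\end{lemma}

\begin{proof}
All ratios $q_k^{(l)}/p_t$ are bounded. The functions $\sum_k(-1)^kq_k^{(k)}/p_t$ that obey the first inequality, with $J$ arbitrary, form a convex symmetric set. Suppose $\bar R_t$ is outside its closure. Then some $h\in L^2(p_t)$ separates them. The functional $(q_k)\mapsto\sum_k(-1)^k\int hq_k^{(k)}$ has a finite norm $B$ for the Hilbert norm in the first inequality, and $\langle\bar R_t,h\rangle>B\sqrt{\Psi_t+\delta}$.

Let $\mathcal S$ denote convolution with $\gN(0,\sigma^2/4)$. The Riesz theorem gives functions $h_k$ with
\[
\mathcal Sh_k=(\mathcal Sh)^{(k)},\qquad\sum_k\frac{\|h_k\|^2}{k!\,\theta^k}=B^2 .
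\]
Gaussian convolution is injective, so $h_0=h$. Let $U(x,y)=\sum_kh_k(x)\theta^{-k/2}\mathrm{He}_k(y)/k!$. Then $\E[U(A,G)^2\mid t]=B^2$. Since $\mathcal Sh$ is entire, the convolution of $U$ with $\gN(0,\mathrm{diag}(\sigma^2/4,1))$ equals $(\mathcal Sh)(x+y/\sqrt\theta)$. Convolution is injective and commutes with translations, so $U$ is almost everywhere a function of $\sqrt\theta x+y$. Hence
\[
\langle\bar R_t,h\rangle=\E[R\,U(A,G)\mid t]=\E[r_\theta\,U(A,G)\mid t]\le B\sqrt{\Psi_t},
\]
which is a contradiction.
\end{proof}

\subsection{An induction on the degree}

We choose a small $\delta$, and then a small $\zeta\in(0,1)$. Apply Lemma \ref{dual} to both labels with a common $J$, and let $\mathcal B$ be the finite set of Gaussian centers that occur. Put $D=\lfloor p^{1/(J+3)}\rfloor$ and $M=D^{J+1}$.

We also allow \emph{auxiliary samples}. Given $v$, all samples are independent and have the form
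\[
x_i=A_iv+z_i^\perp,\qquad A_i=\beta_i+\sigma_iG_i,\qquad R_i:=A_i-G_i/\sigma_i .
\]
An ordinary sample has $\beta_i=as_i$ and $\sigma_i=\sigma$. An auxiliary sample has a fixed $\beta_i\in\mathcal B$ and $\sigma_i=\sigma/2$. We write $\|\cdot\|$ for the $L^2$ norm over $v$ and all samples. For $f$ with values in $(\R^p)^{\otimes j}$, put
\[
[f]=\langle v^{\otimes j},f\rangle,\qquad\|f\|_\zeta=\|(P+\zeta vv^\top)^{\otimes j}f\|.
\]

\begin{proposition}\label{ind}
For large $p$ the following holds whenever $j+\Delta\le D+1$. If $f$ is a $(\R^p)^{\otimes j}$-valued polynomial of degree at most $\Delta$ in the ordinary samples and in at most $(D-\Delta)M|\mathcal B|$ auxiliary samples, then $\|[f]\|\le\theta^{j/2}\|f\|_\zeta$.
\end{proposition}

The case $j=1$, $\Delta=D$ proves Theorem \ref{ld}, with $\theta'=\theta/(1-\theta\zeta^2)<\theta_\star$.

\begin{proof}
Constants and $o(1)$ terms below do not depend on $j$, $\Delta$ or $f$. The number of auxiliary samples is $O(D^{J+2})=o(p)$.

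\emph{Step 1: Gaussian estimates.} Let $\nabla_i$ be the gradient in $x_i$. Let $\E_i$ average over sample $i$, given $v$ and the other samples. If $\phi$ has degree at most $D$ in the samples, with coefficients that may depend on $v$, then
\begin{equation}\label{bern}
\sum_i\|\nabla_i\phi\|^2\le CD\|\phi\|^2,\qquad\|R_i\phi\|^2\le CD\|\phi\|^2,\qquad\sum_i\|\phi-\E_i\phi\|^2\le D\|\phi\|^2 .
\end{equation}
The first two bounds follow from the Hermite expansion given $v$ and the $\beta_i$. The third follows from the Efron--Stein decomposition, since each monomial involves at most $D$ samples.

Let $\dv_if$ contract $\nabla_i$ with the first slot of $f$. We claim that
\begin{equation}\label{div}
\sum_i\|\dv_if\|_\zeta^2\le(1+o(1))\,p\,\|f\|_\zeta^2 .
\end{equation}
Condition on $v$ and the $A_i$, and fix a coordinate of the other weighted slots. By \eqref{bern}, the $v$ component of the first slot contributes $O(D)\|f\|_\zeta^2$ in total. On $v^\perp$, the adjoint of $f\mapsto(\dv_if)_i$ sends $(h_i)$ to $\sum_i(z_i^\perp h_i-P\nabla_ih_i)$. For $h_i$ of degree at most $D$, Gaussian integration by parts shows that its squared norm is
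\[
(p-1)\sum_i\|h_i\|^2+\sum_{i,i'}\E\langle P\nabla_{i'}h_i,P\nabla_ih_{i'}\rangle\le(p-1+D)\sum_i\|h_i\|^2 .
\]
The triangle inequality now gives \eqref{div}.

\emph{Step 2: integration by parts on the sphere.} Given $\beta_i$, we have $x_i\sim\gN(\beta_iv,I-(1-\sigma_i^2)vv^\top)$. The derivative of its log-density as $v$ moves in a direction $e\perp v$ is $R_i\langle e,z_i^\perp\rangle$. For a polynomial vector field $V$ in $v$ and the samples, the divergence theorem and Stein's identity therefore give
\[
(p-1)\E\langle v,V\rangle=\E\Tr(P\nabla_vV)+\sum_i\E[R_i\Tr(P\nabla_iV)].
\]
Let $\phi=[f]$ and $h_i=\dv_if$. Let $f_l\in\R^p$ be $f$ contracted with $v$ in every slot except slot $l$. Let $\Tr_{1l}$ contract slots $1$ and $l$. Taking $V=\phi f_1$ gives
\begin{align}
(p+j-2)\|\phi\|^2={}&\sum_{l=1}^j\E\langle Pf_1,f_l\rangle+\sum_{l=2}^j\E\big(\phi\,[\Tr_{1l}f]\big)+\sum_i\E\big(R_i\langle f_1-2\phi v,\nabla_i\phi\rangle\big)\notag\\
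&+\sum_i\E\big(R_i(\phi-\E_i\phi)[h_i]\big)+\sum_i\E\big(\E_i\phi\cdot\E_i(R_i[h_i])\big).\label{ibp}
\end{align}

We argue by induction on $\Delta$, and for fixed $\Delta$ on $j$. The case $j=0$ is trivial, and polynomials of negative degree are zero. Suppose for a contradiction that $\|\phi\|>\theta^{j/2}\|f\|_\zeta$. Apply the induction hypothesis to each coordinate of slot $l$, to $\Tr_{1l}f$, and to $h_i$. This gives
\[
\|f_l\|\le C\|\phi\|,\qquad\|[\Tr_{1l}f]\|\le C\sqrt p\,\|\phi\|,\qquad\|[h_i]\|\le\nu_i:=\theta^{(j-1)/2}\|h_i\|_\zeta .
\]
By \eqref{div}, $\sum_i\nu_i^2\le(1+o(1))p\|\phi\|^2/\theta$. Note also that $|f_1-2\phi v|=|f_1|$. By \eqref{bern} and Cauchy--Schwarz, each of the first four sums in \eqref{ibp} is $O(D\sqrt p)\|\phi\|^2=o(p)\|\phi\|^2$. The auxiliary samples contribute $o(p)\|\phi\|^2$ to the last sum, because there are $o(p)$ of them and $\|\E_i(R_i[h_i])\|\le C\nu_i$.

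\emph{Step 3: one ordinary sample.} Fix an ordinary sample $i$ with label $t$, and write $h=h_i$. Define the tensor with $j-1+k$ slots
\[
\bar h^k=\E_i\big((q_k/p_t)(A_i)\,\nabla_i^kh\big).
\]
Lemma \ref{dual} and integration by parts in $A_i$ give
\begin{equation}\label{one}
\|\E_i(R_i[h])\|\le\sum_{k\le J}\|[\bar h^k]\|+\delta\nu_i .
\end{equation}

The tensor $\bar h^k$ depends on $v$, so the induction hypothesis does not apply to it directly. We estimate it from auxiliary samples. Draw $M$ new ones at each center in $\mathcal B$. Substitute them for $x_i$ in $\nabla_i^kh$, average at each center, and combine the averages with the coefficients of $q_k$. The result $\hat h^k$ is a polynomial of degree at most $\Delta-1-k$, and its mean over the new samples is $\bar h^k$. Jensen's inequality and the induction hypothesis give
\[
\|[\bar h^k]\|\le\|[\hat h^k]\|\le\theta^{(j-1+k)/2}\|\hat h^k\|_\zeta .
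\]
The auxiliary densities are at most $Cp_t$. So \eqref{bern} yields
\[
\|\hat h^k-\bar h^k\|_\zeta^2\le CD^kM^{-1}\|h\|_\zeta^2=o(1)\|h\|_\zeta^2 .
\]

It remains to bound $\|\bar h^k\|_\zeta$. Let $a_k$ be the $\zeta$-norm of the Hermite component of $h$ of degree $k$ in $z_i^\perp$, so that $\sum_ka_k^2=\|h\|_\zeta^2$. The part of $\bar h^k$ whose $k$ new slots all lie in $v^\perp$ has norm at most $\|q_k/p_t\|\sqrt{k!}\,a_k$, by Cauchy--Schwarz in $A_i$. Every other part carries a factor $\zeta$. After moving its derivatives along $v$ onto $q_k$, the same argument bounds it by $C_\delta\zeta\|h\|_\zeta$, where $C_\delta$ does not depend on $\zeta$. Insert these bounds in \eqref{one} and apply Cauchy--Schwarz in $k$:
\[
\|\E_i(R_i[h])\|\le\big(\sqrt{\Psi_t+\delta}+\delta+C_\delta\zeta+o(1)\big)\,\nu_i .
\]

\emph{Step 4: conclusion.} Sum over $i$ by Cauchy--Schwarz, and use $\|\E_i\phi\|\le\|\phi\|$. Then \eqref{ibp} becomes
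\[
(p-1)\|\phi\|^2\le p\Big(\sqrt{\alpha\Psi(\theta)/\theta}+O(\sqrt\delta+C_\delta\zeta)+o(1)\Big)\|\phi\|^2,
\]
where the implied constant depends only on $\alpha/\theta$. Since $\alpha\Psi(\theta)<\theta$, this is impossible for $\delta$ small, then $\zeta$ small, and then $p$ large. This completes the induction.
\end{proof}

\end{document}
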